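\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A short proof of weighted $L^2$ contraction\\
for reaction-diffusion PDE's with $P^2D+D^TP^2\geq 0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Interacting species that spread through a region are commonly modeled by a reaction-diffusion partial differential equation (PDE)
\begin{equation}\label{pde}
\frac{\partial u}{\partial t}(\omega,t)=F(u(\omega,t),t)+D\Delta u(\omega,t),
\end{equation}
and one would like to know which stability properties of $\dot x=F(x,t)$ survive the diffusion. Take no-flux boundary conditions and a positive diagonal $D$. Aminzare and Sontag \cite{AS} showed that a uniform bound $\mu$ on the logarithmic norm of the Jacobian $J_F$, in a diagonally weighted $L^p$ norm, lets the distance between two solutions grow at most by the factor $e^{\mu t}$. For $p=2$, Aminzare \cite{A} extended this to every symmetric weight $P>0$ with $QD+DQ>0$, where $Q=P^2$; see also \cite{ASAS}. This note gives a shorter proof of Aminzare's theorem, valid for any real matrix $D$ with $QD+D^TQ\geq0$. Like the proof in \cite{A}, it concerns solutions whose squared distance can be differentiated under the integral sign. That condition is tacit in \cite{A}, holds for classical solutions, and cannot simply be dropped.

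The proof in \cite{A} follows Arcak \cite{Arcak}. It first converts the logarithmic norm into a Lyapunov matrix inequality, using the eigenvalue formula for that norm. It then splits $QD$ into symmetric and skew parts, extracts a square root $M$ of the symmetric part, integrates by parts in the new unknown $M(u-v)$, and cancels the skew part by Green's second identity. The same factorization appears in \cite{Shafi}. We keep the energy functional of \cite{A}, but integrate by parts \emph{before} doing any algebra. The matrix $QD$ then has the same vector on both sides, and the hypothesis gives the sign at once. The splitting, the square root, the change of unknown and Green's second identity all disappear. A Cauchy--Schwarz inequality replaces the Lyapunov lemma, so the proof uses no spectral theory of matrices.

Both ingredients are known in other settings. The Cauchy--Schwarz bound appears, for instance, in the proof of \cite[Theorem 3.3]{CJB}. The integration by parts is the computation behind the ``$D$-diffusive convexity'' of Fitzgibbon, Hollis and Morgan \cite{FHM}; see \cite[Section 2.2]{DA}, where it is applied to a function of a single solution. Our contribution is only to combine the two for the difference of two solutions. We also give two examples on the role of the hypotheses, and treat networks of ordinary differential equations (ODEs) in the same way.

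\section{Main Result}

We impose on \eqref{pde} the Neumann condition
\begin{equation}\label{bc}
\frac{\partial u}{\partial\mathbf n}(\xi,t)=0,\qquad \xi\in\partial\Omega .
\end{equation}

\begin{assumption}\label{as}
The data of \eqref{pde}--\eqref{bc} are as follows:
\begin{itemize}
\item $\Omega\subset\R^m$ is a smooth bounded domain, and $\mathbf n$ is its outer unit normal.
\item $V\subseteq\R^n$ is convex, and $F\colon V\times[0,\infty)\to\R^n$ is continuously differentiable in its first argument, with Jacobian $J_F$.
\item $D$ is a real $n\times n$ matrix.
\end{itemize}
\end{assumption}

\begin{definition}\label{sol}
Following \cite{A}, a \emph{solution} on $[0,T)$, $0<T\leq\infty$, is a map $u\colon\bar\Omega\times[0,T)\to V$ that is $C^1$ in $t$ for each $\omega$, is $C^2$ on $\bar\Omega$ for each $t$, and satisfies \eqref{pde}--\eqref{bc} pointwise.
\end{definition}

Fix a symmetric positive definite matrix $P$ and put $Q=P^2$. For $x,y\in\R^n$ and continuous $w\colon\bar\Omega\to\R^n$, write
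\[
\ip{x}{y}=x^TQy,\qquad |x|=\ip{x}{x}^{1/2}=\|Px\|_2,\qquad
\|w\|_{2,P}^2=\int_\Omega|w|^2\,d\omega .
\]
In this notation, $QD+D^TQ\geq0$ says that $\ip{z}{Dz}\geq0$ for all $z\in\R^n$.

\begin{definition}
Let $\|A\|=\sup_{|x|=1}|Ax|$. The \emph{logarithmic norm} of an $n\times n$ matrix $A$ is
\[
\mu_{2,P}(A)=\lim_{h\to0^+}\frac{\|I+hA\|-1}{h}.
\]
\end{definition}

Throughout, we set
\[
\mu:=\sup_{(x,t)\in V\times[0,\infty)}\mu_{2,P}(J_F(x,t))
\]
and suppose that $\mu$ is finite, as it is for the globally Lipschitz fields of \cite{A}.

Differentiation under the integral sign, for the difference $w=u-v$ of two solutions, means the following:
\begin{equation}\tag{R}\label{reg}
t\mapsto\int_\Omega|w|^2\ \text{ is continuous on }[0,T),\quad\text{and}\quad
\frac{d}{dt}\int_\Omega|w|^2=2\int_\Omega\ip{w}{w_t}\ \text{ on }(0,T).
\end{equation}
The proof in \cite{A} uses this when it computes $d\Phi/dt$. It holds for classical solutions, for which $u,v$ are continuous on $\bar\Omega\times[0,T)$ and $u_t,v_t$ are continuous on $\bar\Omega\times(0,T)$.

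\begin{lemma}\label{lem}
Under Assumption \ref{as}, for all $x,y\in V$ and $t\geq0$,
\[
\ip{x-y}{F(x,t)-F(y,t)}\leq\mu|x-y|^2 .
\]
\end{lemma}

\begin{proof}
Put $z=x-y$. By the mean value theorem for $s\mapsto\ip{z}{F(y+sz,t)}$ on $[0,1]$, the left side equals $\ip{z}{Jz}$, where $J$ is the value of $J_F(\cdot,t)$ at a point of $V$. For $h>0$, Cauchy--Schwarz gives
\[
|z|^2+h\ip{z}{Jz}=\ip{z}{(I+hJ)z}\leq\|I+hJ\|\,|z|^2 .
\]
Subtract $|z|^2$, divide by $h$, and let $h\to0^+$.
\end{proof}

\begin{theorem}\label{main}
Suppose that Assumption \ref{as} holds and that $QD+D^TQ\geq0$. Let $u$ and $v$ be solutions of \eqref{pde}--\eqref{bc} on $[0,T)$ satisfying \eqref{reg}. Then, for $0\leq t<T$,
\begin{equation}\label{est}
\|u(\cdot,t)-v(\cdot,t)\|_{2,P}\leq e^{\mu t}\,\|u(\cdot,0)-v(\cdot,0)\|_{2,P}.
\end{equation}
\end{theorem}

\begin{proof}
Put $w=u-v$ and $\partial_k=\partial/\partial\omega_k$. By \eqref{reg}, \eqref{pde} and Lemma \ref{lem},
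\[
\frac12\frac{d}{dt}\|w\|_{2,P}^2-\mu\|w\|_{2,P}^2
\;\leq\;\int_\Omega\ip{w}{D\Delta w}
\;=\;-\sum_{k=1}^m\int_\Omega\ip{\partial_kw}{D\,\partial_kw}
\;\leq\;0 .
\]
The equality is the divergence theorem for the field with components $\ip{w}{D\,\partial_kw}$, whose normal component $\ip{w}{D\,\partial w/\partial\mathbf n}$ is zero by \eqref{bc}. The last inequality is the hypothesis $\ip{z}{Dz}\geq0$. Thus $e^{-2\mu t}\|w\|_{2,P}^2$ is nonincreasing, which gives \eqref{est}.
\end{proof}

The main theorem of \cite{A} is the case of a positive diagonal $D$ with $QD+DQ>0$ and a globally Lipschitz $F$ that is $C^2$ in $x$ and continuous in $t$. The semidefinite condition with a general $D$ is the one used by Arcak \cite{Arcak} for spatial uniformity.

\begin{corollary}
In the setting of Theorem \ref{main}, if $T=\infty$ and $\mu<0$, then $\|u(\cdot,t)-v(\cdot,t)\|_{2,P}$ tends to zero exponentially.
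\end{corollary}

\begin{remark}
The proof never moves a matrix through a derivative, as the step $M\Delta w=\Delta(Mw)$ of \cite{A} does. It therefore applies unchanged when $D\Delta u$ is replaced by $\sum_k\partial_k(D(\omega)\partial_ku)$, provided $D(\cdot)$ is $C^1$ on $\bar\Omega$ and $QD(\omega)+D(\omega)^TQ\geq0$ at every point.
\end{remark}

The next two examples concern the hypotheses and play no part in the proof.

\begin{example}
The condition $QD+D^TQ\geq0$ is sharp (compare \cite[Theorem 2.1]{DA}). Suppose that $\ip{z}{Dz}<0$ for some $z$. Take $\Omega=(0,\pi)$, $V=\R^n$ and $F=0$, so that $\mu=0$. Then $v=0$ and $u(\omega,t)=(\cos\omega)\,e^{-tD}z$ are smooth solutions, and
\[
\frac{d}{dt}\Big|_{t=0}\|u(\cdot,t)\|_{2,P}^2=-\pi\ip{z}{Dz}>0 .
\]
Hence \eqref{est} fails for small $t>0$.
\end{example}

\begin{example}
Definition \ref{sol} asks for regularity in each variable separately. That alone does not imply \eqref{est}, even for the heat equation, so some condition such as \eqref{reg} has to be read into the theorem of \cite{A}. Take $n=1$, $V=\R$, $F=0$, $P=D=1$ and $\Omega=(-1,1)$. We reflect the classical heat dipole (see \cite{W}) across the endpoints: for $t>0$, let
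\[
g(x,t)=x\,t^{-3/2}e^{-x^2/(4t)},\qquad
u(\omega,t)=\sum_{j\in\mathbb Z}(-1)^jg(\omega-2j,t),
\]
and let $u(\omega,0)=0$. On $\R\times(0,\infty)$ the series converges locally uniformly with all its derivatives, so $u_t=u_{\omega\omega}$ there. Since $g$ is odd in $x$, the substitutions $j\mapsto\pm1-j$ give $u(\pm2-\omega,t)=u(\omega,t)$, and \eqref{bc} follows.

For $|\omega|\leq1$, $0<t\leq1$ and $j\neq0$, the $j$th term and its time derivative are bounded by $C|j|^3t^{-7/2}e^{-j^2/(4t)}$ with an absolute constant $C$. The sum of these bounds tends to $0$ as $t\to0^+$. The term $j=0$ and its time derivative also tend to $0$ for each fixed $\omega$; at $\omega=0$ they vanish identically. Thus $u(\omega,\cdot)$ is $C^1$ on $[0,\infty)$ with $u(\omega,0)=u_t(\omega,0)=0$, and $u$ satisfies Definition \ref{sol}. However, $u(\sqrt t,t)=e^{-1/4}/t+o(1)$ as $t\to0^+$. So $u$ is not identically zero, and \eqref{est} fails with $v=0$.
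\end{example}

\section{Diffusive interconnection of ODEs}

The same argument proves the network theorem of \cite{A}. Consider $N$ coupled compartments
\begin{equation}\label{net}
\dot u^i=F(u^i,t)-\sum_{j=1}^NL_{ij}Du^j,\qquad i=1,\dots,N,
\end{equation}
with the norm given by $\|u\|_{2,P}^2=\sum_i|u^i|^2$.

\begin{assumption}\label{asnet}
The data $V$, $F$ and $D$ are as in Assumption \ref{as}, and $L\in\R^{N\times N}$ is symmetric and positive semidefinite.
\end{assumption}

This covers the Laplacians of undirected graphs with nonnegative weights. Semidefiniteness is also the property of $L$ on which the proof in \cite{A} relies.

\begin{theorem}
Suppose that Assumption \ref{asnet} holds and that $QD+D^TQ\geq0$. Then any two $C^1$ solutions $u,v\colon[0,T)\to V^N$ of \eqref{net} satisfy
\[
\|u(t)-v(t)\|_{2,P}\leq e^{\mu t}\,\|u(0)-v(0)\|_{2,P},\qquad 0\leq t<T.
\]
\end{theorem}

\begin{proof}
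Write $L=B^TB$; for a graph, one can take $B$ to be a weighted incidence matrix. Put $w=u-v$, and let $z^k=\sum_iB_{ki}w^i$ take the place of $\partial_kw$. By Lemma \ref{lem},
\[
\frac12\frac{d}{dt}\|w\|_{2,P}^2-\mu\|w\|_{2,P}^2
\;\leq\;-\sum_{i,j}L_{ij}\ip{w^i}{Dw^j}
\;=\;-\sum_k\ip{z^k}{Dz^k}\;\leq\;0 .
\]
Hence $e^{-2\mu t}\|w\|_{2,P}^2$ is nonincreasing.
\end{proof}

\end{document}
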